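\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsfonts,amsmath,amsthm,geometry,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Strong convergence for monotone variational inequalities\\
with a fixed relative error in the operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
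We study variational inequalities with a monotone Lipschitz mapping in a Hilbert
space when every value of the mapping carries an arbitrary error of at most
$\sigma$ times the current residual. For each known $\sigma<1$ we construct a
projection method without extrapolation that converges strongly to a solution
whenever one exists. Its iterates have finite $q$-variation, with a
dimension-free bound, for any prescribed $q>\pi/\arccos\sigma$. This threshold is
sharp: for $0<\sigma<1$ and $q<\pi/\arccos\sigma$, every convergent
deterministic method in a separable infinite-dimensional space has infinite
$q$-variation on some problem. Finally, for $0<\sigma<1$, deterministic methods
that always converge to the solution nearest to the starting point exist if and
only if the space is separable.
\end{abstract}

\section{Introduction}\label{intro}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ with inner
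product $(\cdot,\cdot)$, and let $A\colon C\to H$. We look for $x^*\in C$
satisfying
\begin{equation}\label{vip}
(Ax^*,x-x^*)\geq 0\quad\forall x\in C.
\end{equation}
Let $N_C$ be the normal cone of $C$. The \emph{residual} of a point $z\in C$ is
\[
r(z)=\min\{\n{Az+\xi}\colon \xi\in N_C(z)\}.
\]
Our assumptions are as follows.

\medskip\noindent
(C1)\quad The set $S$ of solutions of \eqref{vip} is not empty.\\
(C2)\quad $(Ax-Ay,x-y)\geq0$ for all $x,y\in C$.\\
(C3)\quad $\n{Ax-Ay}\leq L\n{x-y}$ for all $x,y\in C$, with a known $L>0$.\\
(C4)\quad A query at $z\in C$ returns a vector $g$ such that, with a known
$\sigma\in[0,1)$,
\[
\n{g-Az}\leq\sigma\,r(z).
\]

The errors in (C4) may depend on the whole history of the computation, and there
is no other access to $A$. Projections onto $C$ are exact. If $C=H$, then (C4) is
the usual relative error $\n{g-Az}\le\sigma\n{Az}$. In that case $\sigma=1$ would
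permit the answer $g=0$ everywhere, so the restriction $\sigma<1$ is necessary.
For a general $C$ we have $r(z)\geq\n{z-P_C(z-tAz)}/t$ for all $t>0$, so (C4)
holds when the error is at most $\sigma$ times this familiar stopping quantity.

For exact values, Malitsky and Semenov \cite{MS} obtained strong convergence with
a single value of $A$ per iteration. They were motivated by optimal control, where
each value is expensive. Such values are also inexact, and making them more
accurate adds to the expense. We therefore ask how inaccurate the values may be if
the iterates are still to converge in norm.

The proof in \cite{MS} rests on the estimate
\begin{equation}\label{square}
\sum_{n\geq 0}\n{x_{n+1}-x_n}^2\leq\dist(x_0,S)^2 .
\end{equation}
To see what remains of it under (C4), we use the \emph{$q$-variation}
\[
\Var_q(x_k)=\sup\Bigl\{\sum_{i=1}^m\n{x_{k_i}-x_{k_{i-1}}}^q\colon
m\geq1,\ 0\leq k_0<\dots<k_m\Bigr\}.
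\]
Unlike the sum in \eqref{square}, it cannot be reduced by subdividing the steps.
A sequence with finite $q$-variation converges strongly, and it makes at most
$\eps^{-q}\Var_q(x_k)$ successive jumps of length at least $\eps$. Bounds on the
number of jumps are a standard substitute for a rate of convergence when, as here,
no uniform rate in norm is available; see \cite{KS}.

An iteration of our method has the form
\begin{equation}\label{our}
\begin{cases}
z_0=u_k\in\operatorname{conv}\{x_0,\dots,x_{k-1}\},\\
z_n=P_C(w_n-\la g_{n-1}),\quad w_n\in\operatorname{conv}\{z_0,\dots,z_{n-1}\},
\quad n=1,\dots,N,\\
x_k=(z_1+\dots+z_N)/N,
\end{cases}
\end{equation}
where $g_n$ is the answer at $z_n$. The weights in both convex combinations come
from fractional powers of a difference matrix, and $u_k$ is selected by a finite
search over one scalar parameter. Under (C1)--(C4) we prove three results.
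\begin{enumerate}
\item For every $q>\pi/\arccos\sigma$ and $\rho_0>0$, the method with the
parameters of Section~\ref{algorithm} converges strongly to a solution, and
\[
\Var_q(x_k)\leq c(\sigma,q)\bigl(\dist(x_0,S)^q+\rho_0^q\bigr)
\]
(Theorem~\ref{th:main}). At $\sigma=0$ the threshold equals the exponent $2$ in
\eqref{square}. At $\sigma=1/2$ it equals $3$.
\item Let $\sigma>0$, $q<\pi/\arccos\sigma$, and let $H$ be separable and
infinite-dimensional. Then every deterministic method that always converges to a
solution, even weakly, has infinite $q$-variation on some unconstrained convex
quadratic problem (Theorem~\ref{th:lower}).
\item For $\sigma>0$, deterministic methods that always converge strongly to
$P_Sx_0$ exist if and only if $H$ is separable (Theorem~\ref{th:nearest}). The
method in this result differs from \eqref{our} and searches a dense subset of $C$.
\end{enumerate}

These results describe what is attainable in principle. The inner loops in
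\eqref{our} are long, and we do not claim that the number of evaluations is small.
The borderline case $q=\pi/\arccos\sigma$ with $\sigma>0$ is left open.

\section{Relation to earlier work}

Hybrid methods go back to Haugazeau \cite{Haug}. They set
$x_{n+1}=P_{C_n\cap Q_n}x_0$, where $C_n$ and $Q_n$ are convex sets, usually
half-spaces, that contain $S$ \cite{BC01,SS00}. For problem \eqref{vip}, Nadezhkina
and Takahashi \cite{NT} and Censor, Gibali and Reich \cite{CGR} built $C_n$ from an
extragradient step. The method of \cite{MS} builds it from the cheaper step
\begin{equation}\label{msstep}
z_{n+1}=P_C(x_n-\la Az_n).
\end{equation}
If all earlier sets are retained, as in \cite{TTK}, then \eqref{square} holds along
every subsequence, so the $2$-variation is at most $\dist(x_0,S)^2$. All these
proofs need the inclusion $S\subseteq C_n$, which a half-space computed from an
inexact value can violate.

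Rockafellar \cite{Rock76} analysed the proximal point method with summable
tolerances. Strongly convergent variants with an anchor point allow errors that
are summable or negligible in comparison with the weight of the anchor
\cite{Xu,BM}. Bounded nonsummable errors are treated by regularization in
\cite{LMT}; with such absolute errors only approximate solutions can be expected.

The work closest to ours is that of Solodov and Svaiter \cite{SS00}, who obtained
strong convergence with a fixed relative tolerance. Their tolerance applies to the
proximal equation. The method must still know an \emph{exact} element of the graph
of the operator, because this element defines the half-space. Condition (C4)
supplies no such element. Their error criterion, in a form with enlargements as in
\cite{SSerr}, does occur in our proof, but our method never learns the vector that
satisfies it.

Relative errors in the operator itself were studied by Vasin et al.\ \cite{Vasin}
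for unconstrained problems with a modulus of strong monotonicity $\mu>0$. They
showed that gradient descent--ascent can lose linear convergence when
$\sigma\geq\mu/L$, and that the extragradient method keeps it for $\sigma$ up to
the order $\sqrt{\mu/L}$. Both bounds vanish in the monotone case.

Several tools are borrowed. A step \eqref{msstep} taken from an average of past
iterates occurs in Malitsky's golden ratio algorithm \cite{Mal20}, where the
weights are geometric. Our weights are those of convolution quadrature for
fractional derivatives, on uniform \cite{Lub} and nonuniform \cite{LS} meshes.
Summing monotonicity inequalities against a kernel is the multiplier technique of
Zames and Falb \cite{ZF}; see \cite{ZBLG} for its use with monotone operators. The
exponent in Theorem~\ref{th:main} comes from an inequality of Kato \cite{Kato}. The
lower bound combines a resisting oracle in the manner of \cite{NY} with Babenko's
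conditional basis \cite{Bab} and the angle estimate of Helson and Szeg\H{o}
\cite{HS}.

\section{Preliminaries}\label{pre}

Put $Gz=Az+N_C(z)$ for $z\in C$ and $Gz=\emptyset$ otherwise. The operator $G$ is
maximal monotone \cite{Rock70}, and $S=G^{-1}0$. For $\gamma>0$ let
\[
J_\gamma=(I+\gamma G)^{-1},\qquad \Delta_\gamma(u)=\n{u-J_\gamma u}.
\]
The following facts can be found in \cite{BCbook}.

\begin{lemma}\label{resolvent}
The graph of $G$ is closed. The mapping $I-J_\gamma$ is nonexpansive and vanishes
on $S$. In particular, $\Delta_\gamma$ is $1$-Lipschitz and
$\Delta_\gamma(u)\leq\dist(u,S)$. Moreover, $J_\gamma u\to P_Su$ as
$\gamma\to\infty$.
\end{lemma}

We call $(y,v,\eps)$ a \emph{$\gamma$-average} if there are finitely many points
$z_n\in C$ and vectors $V_n\in\gamma Gz_n$ such that
\begin{equation}\label{average}
y=\frac1N\sum_{n=1}^Nz_n,\qquad v=\frac1N\sum_{n=1}^NV_n,\qquad
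\eps=\frac1N\sum_{n=1}^N(V_n,z_n-y).
\end{equation}
This construction is the transportation formula of \cite{BSS}. Examples are
$(J_\gamma u,u-J_\gamma u,0)$ and $(x^*,0,0)$ with $x^*\in S$. Let
$(y',v',\eps')$ be a $\gamma'$-average. Taking the mean of the inequalities
$(V_n/\gamma-V'_m/\gamma',z_n-z'_m)\geq0$ over all pairs $n,m$ gives
\begin{equation}\label{twoav}
\Bigl(\frac v\gamma-\frac{v'}{\gamma'},\,y-y'\Bigr)
\geq-\frac\eps\gamma-\frac{\eps'}{\gamma'} .
\end{equation}
For two equal triples this shows that $\eps\geq0$.

The next lemma is a variant of the error bound in \cite{SSerr}.

\begin{lemma}\label{compare}
Let $0\leq\sigma_1<1$, $\Lambda=1/(1-\sigma_1)$, $\tau\geq0$ and $u\in H$. Suppose
that a $\gamma$-average $(y,v,\eps)$ satisfies
\begin{equation}\label{crit}
\n{v+y-u}^2+2\eps\leq\sigma_1^2\n v^2+\tau^2 ,
\end{equation}
and put $d=\n{y-u}$. Then
\[
\max\bigl\{\n v,\ \sqrt{2\eps},\ \n{y-J_\gamma u},\ \Delta_\gamma(u)\bigr\}
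\leq\Lambda(d+\tau),\qquad d\leq\Lambda(\Delta_\gamma(u)+\tau).
\]
\end{lemma}

\begin{proof}
Write $p=J_\gamma u$, $\Delta=\Delta_\gamma(u)$ and $b=\sigma_1\n v+\tau$. By
\eqref{twoav} we have $(v-(u-p),y-p)\geq-\eps$. Hence
\[
\n{y-p}^2+\n{v-(u-p)}^2\leq\n{v+y-u}^2+2\eps\leq b^2 .
\]
Thus each of the four numbers in the maximum is at most $d+b$, and
$d\leq\Delta+b$. We also get $\n v\leq\min\{d,\Delta\}+b$, so that
$b\leq\Lambda(\sigma_1\min\{d,\Delta\}+\tau)$. It remains to use
$1+\Lambda\sigma_1=\Lambda$.
\end{proof}

\begin{lemma}[Kato {\cite[Theorem 1.1]{Kato}}]\label{kato}
Let $B$ be a bounded linear operator on a Hilbert space with
$\operatorname{Re}\ip{BX}X\geq0$ for all $X$. Let $0<\alpha<1/2$ and
$K=B^\alpha$. Then, for all $X$,
\[
\n{(K-K^*)X}\leq\tan(\pi\alpha/2)\,\n{(K+K^*)X}.
\]
\end{lemma}

The lemma applies to real spaces by complexification. After squaring, it reads
$2\ip{KX}{K^*X}\geq\cos(\pi\alpha)(\n{KX}^2+\n{K^*X}^2)$. Equivalently,
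\begin{equation}\label{kato2}
\n{KX-\cos(\pi\alpha)K^*X}\leq\sin(\pi\alpha)\n{KX}.
\end{equation}

We apply it to difference matrices. Given a \emph{mesh}
$\delta_1,\dots,\delta_N>0$, put $t_0=0$ and $t_n=\delta_1+\dots+\delta_n$. Equip
$H^N$ with the inner product $\ip XY=\sum_n\delta_n(X_n,Y_n)$, and $\R^N$ with the
analogous one. Scalar matrices act on both spaces. With $X_0=X_{N+1}=0$, the
backward difference and its adjoint are
\[
(BX)_n=\frac{X_n-X_{n-1}}{\delta_n},\qquad
(B^*X)_n=\frac{X_n-X_{n+1}}{\delta_n}.
\]
We have $2\ip{BX}X=\n{X_N}^2+\sum_{n=1}^N\n{X_n-X_{n-1}}^2\geq0$, so
Lemma~\ref{kato} applies. With $c_\alpha=\sin(\pi\alpha)/\pi$, the standard
formulas for $K=B^\alpha$ are
\begin{equation}\label{balak}
K=c_\alpha\int_0^\infty s^{\alpha-1}\bigl(I-s(s+B)^{-1}\bigr)\,ds,\qquad
K^{-1}=c_\alpha\int_0^\infty s^{-\alpha}(s+B)^{-1}\,ds .
\end{equation}
Their scalar versions are
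\begin{equation}\label{scalar}
c_\alpha\int_0^\infty\frac{s^{\alpha-1}}{1+st}\,ds=t^{-\alpha},\qquad
c_\alpha\int_0^\infty\frac{t\,s^{-\alpha}}{1+st}\,ds=t^{\alpha}\qquad(t>0).
\end{equation}
We write $\one=(1,\dots,1)\in\R^N$.

\begin{lemma}\label{matrix}
Let $0<\alpha<1/2$ and $K=B^\alpha$.
\begin{itemize}
\item[i)] We have $\ip{KX}X\geq0$ for all $X$. The matrix $K$ is lower triangular,
$K_{nn}=\delta_n^{-\alpha}$, and
\begin{equation}\label{entries}
K_{nj}=-c_\alpha\delta_j\int_0^\infty s^\alpha\prod_{i=j}^n(1+s\delta_i)^{-1}\,ds<0
\qquad(j<n).
\end{equation}
\item[ii)] The vectors $K\one$ and $K^*\one$ have nonnegative entries, and their
norms are at most $t_N^{1/2-\alpha}/\sqrt{1-2\alpha}$.
\item[iii)] If $\n{(KX)_n}\leq1$ for all $n$, then
$\n{X_n-X_m}\leq4(t_n-t_m)^\alpha$ for $0\leq m<n\leq N$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $h(s)=(s+B)^{-1}W$ is given by the recursion
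\begin{equation}\label{rec}
h_0(s)=0,\qquad h_n(s)=\frac{h_{n-1}(s)+\delta_nW_n}{1+s\delta_n}.
\end{equation}
Together with \eqref{balak}, \eqref{scalar} and $\n{s(s+B)^{-1}}\leq1$, this
proves i).

By \eqref{rec}, the $n$th entry of $\one-s(s+B)^{-1}\one$ equals
$\prod_{i\leq n}(1+s\delta_i)^{-1}$, which lies between $0$ and $(1+st_n)^{-1}$.
Hence $0\leq(K\one)_n\leq t_n^{-\alpha}$ and
$\n{K\one}^2\leq\int_0^{t_N}t^{-2\alpha}dt$. The matrix $K^*$ is the matrix $K$ of
the reversed mesh, with the indices reversed. This proves ii).

For iii) take $W=KX$. Induction in \eqref{rec} gives $\n{h_n(s)}\leq1/s$.
Therefore $\n{h_n-h_{n-1}}=\delta_n\n{W_n-sh_n}\leq2\delta_n$. With $t=t_n-t_m$ we
get
\[
\n{h_n(s)-h_m(s)}\leq2\min\{t,1/s\}\leq\frac{4t}{1+st}.
\]
Since $X=c_\alpha\int_0^\infty s^{-\alpha}h(s)\,ds$, the claim follows from
\eqref{scalar}.
\end{proof}

Finally, expanding the squares shows that for $v,w\in H$ and $0\le\sigma<1$,
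\begin{equation}\label{apoll}
\n{w-v}\leq\sigma\n w\quad\Longleftrightarrow\quad
\n{(1-\sigma^2)w-v}\leq\sigma\n v .
\end{equation}

\section{The algorithm and its convergence}\label{algorithm}

Fix $q>\pi/\arccos\sigma$ and put $\alpha=1/q$. Then $\alpha<1/2$ and
$\cos(\pi\alpha)>\sigma$. Choose $\eta>0$, depending only on $\sigma$ and $q$, so
small that
\[
\sigma_1:=\sqrt{(\sigma+2\eta)^2+6\eta}<\cos(\pi\alpha).
\]
The remaining parameters are
\begin{gather*}
\la=\frac\eta{4L},\qquad\beta=\frac\eta2,\qquad\Lambda=\frac1{1-\sigma_1},\qquad
\nu=\frac{\cos^2(\pi\alpha)-\sigma_1^2}2,\\
\theta=\frac1{8\Lambda^2},\qquad\omega=\theta\sqrt{\frac\nu8},\qquad
\Gamma=\frac{80\Lambda^2}{\omega^2},\qquad\gamma_k=\la\Gamma^k .
\end{gather*}
Note that $\eta<1/6$, $\omega\leq\theta\leq1/8$ and $\Gamma\geq4$. Define $p_j$ by
$(1-\zeta)^\beta=1-\sum_{j\geq1}p_j\zeta^j$. These numbers are positive and their
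sum is $1$.

We begin with the inner loop. Each of its steps uses one projection and one
inexact value of $A$.

\begin{algorithm}[Inner loop $\cP(u,\gamma,\tau)$]\label{inner}
The input is $u\in C$, $\gamma\geq2\la$ and $\tau>0$. The answer to the query at
$z_n$ is denoted by $g_n$.
\begin{enumerate}
\item Set $z_0=u$. Let $N$ be the least positive integer with
\begin{equation}\label{length}
N^\beta\geq\frac{2\gamma^2\n{g_0}}{(1-\sigma)\la\eta\tau}.
\end{equation}
\item For $n=1,\dots,N$ compute
\[
w_n=u+\Bigl(1-\frac\la\gamma\Bigr)\sum_{j=1}^{n-1}p_j(z_{n-j}-u),\qquad
z_n=P_C(w_n-\la g_{n-1}).
\]
\item Return $y=(z_1+\dots+z_N)/N$.
\end{enumerate}
\end{algorithm}

The outer loop attaches a radius $\rho_k$ and a duration $\delta_k=\rho_k^q$ to
each iterate. Suppose that $x_0,\dots,x_{k-1}$ and $\delta_1,\dots,\delta_{k-1}$
are known. For a trial radius $\rho>0$, let $K=B^\alpha$ be the matrix of the mesh
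$\delta_1,\dots,\delta_{k-1},\rho^q$, and put
\begin{equation}\label{anchor}
u_k(\rho)=x_0-\rho\sum_{j=1}^{k-1}K_{kj}(x_j-x_0).
\end{equation}
The coefficients are the scalar integrals \eqref{entries}. Since $K_{kk}=1/\rho$
and $(K\one)_k\geq0$, the point $u_k(\rho)$ is a convex combination of
$x_0,\dots,x_{k-1}$.

\begin{algorithm}[Main method]\label{outer}
\noindent
\begin{enumerate}
\item Take $x_0\in C$ and $\rho_0>0$. Set $k=1$.
\item\label{step} For $i=0,1,2,\dots$ compute
\[
\rho=2^{-k}\rho_0(1+\theta)^i,\qquad y=\cP(u_k(\rho),\gamma_k,\omega\rho),
\]
until $\n{y-u_k(\rho)}\leq\rho$.
\item Set $x_k=y$, $u_k=u_k(\rho)$, $\rho_k=\rho$ and $\delta_k=\rho^q$. Increase
$k$ by one and go to step~\ref{step}.
\end{enumerate}
\end{algorithm}

The $k$th row of $K$ depends only on $\delta_1,\dots,\delta_k$. Hence, for the mesh
$\delta_1,\dots,\delta_n$ and $X=(x_k-x_0)_{k=1}^n$, formula \eqref{anchor} gives
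\begin{equation}\label{KX}
KX=W,\qquad\text{where}\quad W_k=\frac{x_k-u_k}{\rho_k},\quad\n{W_k}\leq1 .
\end{equation}
By Lemma~\ref{matrix}\,iii),
\begin{equation}\label{holder}
\n{x_j-x_k}\leq4(t_j-t_k)^\alpha\qquad(0\leq k<j).
\end{equation}
So the iterates are H\"older continuous in the time $t_k=\delta_1+\dots+\delta_k$,
and our task is to show that this time stays bounded.

We first prove that the inner loop achieves the criterion \eqref{crit} for the
true operator.

\begin{lemma}\label{innerlemma}
Let $y=\cP(u,\gamma,\tau)$. Then there are $v$ and $\eps$ such that $(y,v,\eps)$ is
a $\gamma$-average satisfying \eqref{crit}.
\end{lemma}

\begin{proof}
In this proof we use the mesh $\delta_1=\dots=\delta_N=1$ and the matrix
$K=B^\beta$. Here $B=I-U$, where $U$ is the shift, so $K=I-\sum_jp_jU^j$. The same
expansion shows that $\n{B^{1-\beta}}\leq2$.

Let $V_0$ be the element of least norm in $\gamma Gu$. Since
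$r(u)\leq\n{Au}\leq\n{g_0}+\sigma r(u)$, we have
$\n{V_0}\leq\gamma\n{g_0}/(1-\sigma)$. Put
$D=2(\gamma/\la)N^{1/2-\beta}\n{V_0}$. By \eqref{length},
\begin{equation}\label{Dbound}
\n{V_0}\leq D\leq\eta\tau\sqrt N .
\end{equation}
Define $Z,V,E\in H^N$ by
\[
Z_n=z_n-u,\qquad E_n=\gamma(Az_n-g_{n-1}),\qquad
V_n=E_n+\frac\gamma\la(w_n-z_n),
\]
and let $Y=(\gamma/\la-1)KZ$. We have $V_n\in\gamma Gz_n$, because
$w_n-\la g_{n-1}-z_n\in N_C(z_n)$. The definition of $w_n$ says that
$(\gamma/\la)(z_n-w_n)=Z_n+Y_n$. Therefore
\begin{equation}\label{ident}
V+Z+Y=E .
\end{equation}

By (C3) and (C4), $\n{E_n}\leq\sigma\n{V_{n-1}}+\gamma L\n{(BZ)_n}$. Since
$\gamma\geq2\la$, we have
$\gamma L\n{BZ}\leq2\gamma L\n{KZ}\leq4\la L\n Y=\eta\n Y$. Thus
\begin{equation}\label{Ebound}
\n E\leq\sigma\n V+D+\eta\n Y .
\end{equation}

Next we use monotonicity. The symmetric matrix $M=K+K^*$ has nonpositive entries
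off the diagonal and nonnegative row sums. Hence
\[
\sum_{n=1}^N(V_n-V_0,(MZ)_n)
=\sum_{1\le j<n\le N}|M_{jn}|(V_j-V_n,z_j-z_n)
+\sum_{n=1}^N(M\one)_n(V_n-V_0,z_n-u)\geq0 .
\]
By Lemma~\ref{matrix}\,ii), $\n{M\one}\leq4N^{1/2-\beta}$, and so
$\ip V{MZ}\geq-4N^{1/2-\beta}\n{V_0}\n Z$. With $a=\cos(\pi\beta)$ write
\[
KZ=\frac a{1+a}MZ+\frac1{1+a}(KZ-aK^*Z).
\]
By \eqref{kato2}, the norm of the last term is at most
$\tan(\pi\beta/2)\n{KZ}\leq\eta\n{KZ}$. As $a/(1+a)\leq1/2$, we obtain
\begin{equation}\label{VY}
\ip VY\geq-D\n Z-\eta\n V\n Y .
\end{equation}

Let $m=\max\{\n V,\n Y,\n{V+Z},D/\eta\}$, so that $\n Z\leq2m$. We take squared
norms in \eqref{ident} and use \eqref{Ebound}, \eqref{VY} and $\ip ZY\geq0$:
\[
\n{V+Z}^2+\n Y^2\leq\n E^2+2D\n Z+2\eta\n V\n Y
\leq\bigl((\sigma+2\eta)^2+6\eta\bigr)m^2=\sigma_1^2m^2 .
\]
Since $\sigma_1<1$, it follows that $m=\max\{\n V,D/\eta\}$. By \eqref{Dbound} we
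get $\n{V+Z}^2\leq\sigma_1^2\n V^2+N\tau^2$, that is,
\[
(1-\sigma_1^2)\n V^2+2\ip VZ+\n Z^2\leq N\tau^2 .
\]
Define $v$ and $\eps$ by \eqref{average}. Then $\n V^2\geq N\n v^2$,
$\n Z^2\geq N\n{y-u}^2$ and $\ip VZ=N\bigl((v,y-u)+\eps\bigr)$. Substituting these
relations gives \eqref{crit}.
\end{proof}

\begin{lemma}\label{search}
Step~\ref{step} of Algorithm~\ref{outer} stops after finitely many trials. If it
does not stop at $i=0$, then $\n{W_k}\geq\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{innerlemma}, we may apply Lemma~\ref{compare} to every trial. Since
$\Lambda\omega\leq1/8$, this gives
\[
\n{y-u_k(\rho)}\leq\Lambda\dist(u_k(\rho),S)+\rho/8 .
\]
The points $u_k(\rho)$ lie in the bounded set
$\operatorname{conv}\{x_0,\dots,x_{k-1}\}$. Hence every sufficiently large $\rho$
is accepted.

We now show that $u_k(\cdot)$ is $1$-Lipschitz. For the trial mesh, $K$ maps the
vector $(x_1-x_0,\dots,x_{k-1}-x_0,u_k(\rho)-x_0)$ to $(W_1,\dots,W_{k-1},0)$. By
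\eqref{balak} and \eqref{rec},
\[
u_k(\rho)-x_0=c_\alpha\int_0^\infty s^{-\alpha}\frac{h_{k-1}(s)}{1+s\rho^q}\,ds,
\]
where $h_{k-1}(s)$ does not depend on $\rho$ and has norm at most $1/s$. For
$\tilde\rho<\rho$, formula \eqref{scalar} yields
\[
\n{u_k(\rho)-u_k(\tilde\rho)}\leq c_\alpha\int_0^\infty s^{-\alpha}
\Bigl(\frac{\rho^q}{1+s\rho^q}-\frac{\tilde\rho^q}{1+s\tilde\rho^q}\Bigr)ds
=\rho-\tilde\rho .
\]

Suppose that the radius $\tilde\rho=\rho_k/(1+\theta)$ was tried and rejected, and
write $\Delta=\Delta_{\gamma_k}$. Both tolerances $\omega\tilde\rho$ and
$\omega\rho_k$ are at most $\theta\rho_k$, and so is $\rho_k-\tilde\rho$. By
Lemmas~\ref{resolvent} and~\ref{compare},
\[
\frac{\rho_k}2\leq\tilde\rho
<\Lambda\bigl(\Delta(u_k(\tilde\rho))+\theta\rho_k\bigr)
\leq\Lambda\bigl(\Delta(u_k)+2\theta\rho_k\bigr)
\leq\Lambda^2\bigl(\n{x_k-u_k}+3\theta\rho_k\bigr).
\]
Since $1/(2\Lambda^2)=4\theta$, we conclude that $\n{x_k-u_k}\geq\theta\rho_k$.
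\end{proof}

The following lemma takes the place of \eqref{square}.

\begin{lemma}\label{time}
Let $R=\dist(x_0,S)$ and $c_1=2/(\nu\theta\sqrt{1-2\alpha})$. Then
\[
\sum_{k=1}^\infty\rho_k^q\leq\max\{2\rho_0^q,\ (c_1R)^q\}.
\]
\end{lemma}

\begin{proof}
Fix $n$ and put $T=t_n$. We may assume that $T\geq2\rho_0^q$. We work with the mesh
$\delta_1,\dots,\delta_n$ and with $K$, $X$, $W$ from \eqref{KX}. Let
$(x_k,v_k,\eps_k)$ be the $\gamma_k$-average given by Lemma~\ref{innerlemma}, and
put
\[
V_k=\frac{v_k}{\rho_k},\qquad
\mathcal E=\sum_{k=1}^n\frac{\delta_k\eps_k}{\rho_k^2}.
\]
Multiplying \eqref{crit} by $\delta_k/\rho_k^2$ and summing over $k$, we get
\begin{equation}\label{summed}
(1-\sigma_1^2)\n V^2+2\ip VW+\n W^2+2\mathcal E\leq\omega^2T .
\end{equation}
We shall bound $\ip VW=\ip V{KX}$ from below by first bounding $\ip V{K^*X}$.

Let $x^*=P_Sx_0$ and $k<j$. By \eqref{twoav},
\begin{equation}\label{cuts}
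\begin{split}
(v_k,x_k-x^*)&\geq-\eps_k,\\
(v_k,x_k-x_j)&\geq-\eps_k-\Gamma^{k-j}\bigl(\eps_j+\n{v_j}\n{x_k-x_j}\bigr).
\end{split}
\end{equation}
Lemma~\ref{compare} gives $\n{v_j}\leq2\Lambda\rho_j$ and
$\eps_j\leq2\Lambda^2\rho_j^2$. Using $\rho_j\leq(t_j-t_k)^\alpha$ and
\eqref{holder}, we find
\begin{equation}\label{defect}
\eps_j+\n{v_j}\n{x_k-x_j}\leq10\Lambda^2(t_j-t_k)^{2\alpha}.
\end{equation}

Put $X'=(x_k-x^*)_{k=1}^n$. The matrix $K^*$ is upper triangular. By
Lemma~\ref{matrix},
\[
(K^*X')_k=m_k(x_k-x^*)+\sum_{j>k}m_{kj}(x_k-x_j),
\]
where the numbers $m_k=(K^*\one)_k$ and $m_{kj}=-(K^*)_{kj}$ are nonnegative and
$m_k+\sum_{j>k}m_{kj}=1/\rho_k$. Since $\delta_k/\rho_k^2=\delta_k^{1-2\alpha}$,
inequalities \eqref{cuts} and \eqref{defect} imply
\[
\ip V{K^*X'}\geq-\mathcal E
-10\Lambda^2\sum_{1\le k<j\le n}\Gamma^{k-j}\,\delta_k^{1-2\alpha}(t_j-t_k)^{2\alpha}.
\]
Here $\delta_k^{1-2\alpha}(t_j-t_k)^{2\alpha}\leq t_j-t_{k-1}$. For a fixed
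difference $l=j-k$, the numbers $t_j-t_{k-1}$ add up to at most $(l+1)T\leq2^lT$.
So the double sum is at most $T\sum_{l\geq1}(2/\Gamma)^l\leq4T/\Gamma$, and
$40\Lambda^2/\Gamma=\omega^2/2$. All entries of $X-X'$ equal $x^*-x_0$. Therefore
Lemma~\ref{matrix}\,ii) gives
\[
\ip V{K^*X}\geq-\mathcal E-\frac{\omega^2T}2-F\n V,\qquad
F=\frac{R\,T^{1/2-\alpha}}{\sqrt{1-2\alpha}} .
\]

Now we apply \eqref{kato2}. As $0<\cos(\pi\alpha)<1$,
\[
\ip VW\geq\cos(\pi\alpha)\ip V{K^*X}-\sin(\pi\alpha)\n V\n W
\geq-\mathcal E-\frac{\omega^2T}2-F\n V-\sin(\pi\alpha)\n V\n W .
\]
When this is inserted into \eqref{summed}, the terms with $\mathcal E$ cancel:
\[
(1-\sigma_1^2)\n V^2-2\sin(\pi\alpha)\n V\n W+\n W^2\leq2\omega^2T+2F\n V .
\]
The left side is a quadratic form in $(\n V,\n W)$ with determinant
$\cos^2(\pi\alpha)-\sigma_1^2=2\nu>0$ and with trace in $(0,2]$. Hence it is at
least $\nu(\n V^2+\n W^2)$. Since $2F\n V\leq\nu\n V^2+F^2/\nu$, we arrive at
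\begin{equation}\label{energy}
\nu\n W^2\leq2\omega^2T+F^2/\nu .
\end{equation}

The iterations accepted at $i=0$ have total duration at most
$\sum_{k\ge1}(2^{-k}\rho_0)^q\leq\rho_0^q\leq T/2$. By Lemma~\ref{search},
$\n W^2\geq\theta^2T/2$. As $2\omega^2=\nu\theta^2/4$, inequality \eqref{energy}
gives $\nu^2\theta^2T\leq4F^2$. This means that $T^\alpha\leq c_1R$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that (C1)--(C4) are satisfied, $q>\pi/\arccos\sigma$ and $\rho_0>0$. Then
the sequence $(x_k)$ of Algorithm~\ref{outer} converges strongly to a point of $S$,
and
\[
\Var_q(x_k)\leq4^q\max\bigl\{2\rho_0^q,\ c_1^q\dist(x_0,S)^q\bigr\},
\]
where $c_1$ depends only on $\sigma$ and $q$.
\end{theorem}

\begin{proof}
By \eqref{holder}, $\n{x_j-x_k}^q\leq4^q(t_j-t_k)$ for $k<j$. Together with
Lemma~\ref{time}, this proves the bound and shows that $(x_k)$ is a Cauchy
sequence. Let $x_\infty$ be its limit.

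Lemma~\ref{time} also shows that $\rho_k\to0$. Put $y_k=J_{\gamma_k}u_k$. By
Lemma~\ref{compare}, both $\n{x_k-y_k}$ and $\n{u_k-y_k}$ are at most
$2\Lambda\rho_k$. Thus $y_k\to x_\infty$, and the vectors
$(u_k-y_k)/\gamma_k\in Gy_k$ tend to zero. Since the graph of $G$ is closed,
$x_\infty\in S$.
\end{proof}

The theorem also covers fixed point problems and general monotone inclusions.

\begin{corollary}\label{cor}
Let $0\leq\sigma<1$ be known and let $q>\pi/\arccos\sigma$. In each of the
following settings there is a method that converges strongly to a point of $S$ and
obeys the bound of Theorem~\ref{th:main}.
\begin{itemize}
\item[i)] $S\neq\emptyset$ is the fixed point set of a nonexpansive mapping
$T\colon H\to H$, and a query at $z$ returns $y$ with
$\n{y-Tz}\leq\sigma\n{z-Tz}$.
\item[ii)] $S\neq\emptyset$ is the zero set of a maximal monotone operator with
resolvent $J$, and a query at $z$ returns $y$ with $\n{y-Jz}\leq\sigma\n{y-z}$.
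\end{itemize}
\end{corollary}

\begin{proof}
Let $C=H$. For i) take $A=I-T$, $L=2$ and $g=z-y$. For ii) take $A=I-J$, $L=1$ and
$g=(1-\sigma^2)(z-y)$, and use \eqref{apoll}.
\end{proof}

The condition in ii) is Rockafellar's criterion (B) from \cite{Rock76}, with a
constant $\sigma<1$ in place of his summable sequence of tolerances.

\section{Sharpness of the exponent}\label{lower}

By a \emph{deterministic method} we mean any rule that knows $C$, $L$, $\sigma$ and
$x_0$ and, after each finite list of answers, names an output $x_n\in H$ and the
next query in $C$. The queries need not lie in the span of earlier answers.
Algorithm~\ref{outer} is such a method if its last iterate is repeated while the
inner loops run. Repetition does not change the variation.

The hard problems are built from a system of vectors that is not orthogonal. Let
$0<\mu<1$ and $\sigma_0=\sin(\pi\mu/2)$. Consider the space $L^2$ on the unit circle
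with the measure $|1-\zeta|^\mu|d\zeta|$ and the real part of its usual inner
product. Let $\cH$ be the closed real span of the functions $f_k(\zeta)=\zeta^k$,
$k\geq1$. Let $\cH_k$ be the span of $f_1,\dots,f_k$, let $\Pi_k$ be the orthogonal
projection onto it, and let $\cF_k$ be the closed span of $f_{k+1},f_{k+2},\dots$
Denote by $(e_k)$ the Gram--Schmidt orthonormalization of $(f_k)$. The next lemma
is classical \cite{Bab,HS}. We include a proof because the value of the constant
matters.

\begin{lemma}\label{basis}
\noindent
\begin{itemize}
\item[i)] There are $f_k^*\in\cH$ with $(f_k^*,f_k)=1$ and $(f_k^*,f_j)=0$ for
$j\neq k$. There is $c_0>0$ with $(f_k,e_k)\geq c_0$ for all $k$.
\item[ii)] If $v\in\cH$ is orthogonal to $\cF_k$, then
$\n{\Pi_kv}^2\geq(1-\sigma_0^2)\n v^2$.
\item[iii)] $\n{f_{m+1}+\dots+f_{m+n}}^2\leq c\,n^{1-\mu}$, where $c$ depends only
on $\mu$.
\end{itemize}
\end{lemma}

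\begin{proof}
Let $a\in\cH_k$, and let $b$ be a finite combination of the $f_j$ with $j>k$. On the
circle, $b\bar a$ is a polynomial in $\zeta$ without constant term. Hence
$\int b\bar a\,(1-\zeta)^\mu|d\zeta|=0$. The argument of $(1-\zeta)^\mu$ is at most
$\pi\mu/2$ in absolute value, so
\[
\bigl|\,|1-\zeta|^\mu-\cos(\pi\mu/2)(1-\zeta)^\mu\bigr|\leq\sigma_0|1-\zeta|^\mu .
\]
By the Cauchy--Schwarz inequality and continuity,
\begin{equation}\label{angle}
|(a,b)|\leq\sigma_0\n a\n b\qquad\forall a\in\cH_k,\ b\in\cF_k .
\end{equation}
Thus $\cH$ is the topological direct sum of $\cH_k$ and $\cF_k$, which gives the
vectors $f_k^*$. Moreover,
$(f_k,e_k)=\dist(f_k,\cH_{k-1})\geq\sqrt{1-\sigma_0^2}\,\n{f_k}$ and
$\n{f_k}=\n{f_1}$. This proves i).

For ii) write $v=a+b$ with $a\in\cH_k$ and $b\in\cF_k$. From $(v,b)=0$ and
\eqref{angle} we get $\n b\leq\sigma_0\n a$, and so
$\n v^2=\n a^2-\n b^2\geq(1-\sigma_0^2)\n a^2$. The claim follows from
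$\n v^2=(\Pi_kv,a)\leq\n{\Pi_kv}\n a$.

The left side of iii) is at most $2\int_0^\pi\min\{n,\pi/t\}^2t^\mu\,dt$, which is
$O(n^{1-\mu})$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $H$ be separable and infinite-dimensional, $C=H$, $L=1$, $0<\sigma<1$ and
$0<q<\pi/\arccos\sigma$. Suppose that the outputs of a deterministic method
converge weakly to a solution whenever (C1)--(C4) hold. Then there are a mapping
$A$, which is the gradient of a convex quadratic function, and a sequence of
answers such that (C1)--(C4) hold and $\Var_q(x_n)=\infty$.
\end{theorem}

\begin{proof}
If $\sin(\pi\mu/2)=\sigma$, then $2/(1-\mu)=\pi/\arccos\sigma$. So we can choose
$\mu\in(0,1)$ with $\sigma_0<\sigma$ and $q<2/(1-\mu)$. Put
$\kappa=(\sigma-\sigma_0)/3$. Let $a_k=2^{-j/q}$ for $2^j\leq k<2^{j+1}$, $j\geq0$.
Then $\sum_k a_k^q=\infty$. On the other hand, $(1-\mu)/2<1/q$, and
Lemma~\ref{basis}\,iii) shows that the sums $b_k=a_1f_1+\dots+a_kf_k$ converge to
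some $b_\infty\in\cH$.

\emph{The mappings.} We shall choose numbers $0<\ell_k\leq2^{-k}\n{f_k^*}^{-2}$.
They define a self-adjoint operator
\[
Mz=\sum_{k\geq1}\ell_k(z,f_k^*)f_k^*
\]
on $\cH$ with $0\leq M\leq I$. Its restriction to $\cH_k$ depends only on
$\ell_1,\dots,\ell_k$, and $\Pi_kM$ is positive definite on $\cH_k$.

We shall also embed $\cH$ isometrically in $H$, by choosing orthonormal images of
$e_1,e_2,\dots$ one at a time. Once $e_1,\dots,e_k$ are placed, we regard $\cH_k$
as a subspace of $H$ and use $\Pi_k$ also for the projection of $H$ onto it. Put
$\cH_\infty=\cH$, and for $1\leq k\leq\infty$ let
\[
A_kz=\Pi_kM(\Pi_kz-b_k)+(z-\Pi_kz),\qquad z\in H .
\]
Each $A_k$ is the $1$-Lipschitz gradient of a convex quadratic function and
vanishes at $b_k$. For finite $k$ this is its only zero.

\emph{The answers.} All answers are taken from a fixed countable dense subset of
$H$. The set $\mathcal Q$ of points that the method can query after finitely many
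such answers is countable. The run is divided into finite stages. At the start of
stage $k$ we make two choices.
\begin{itemize}
\item We place $e_k$ orthogonally to $e_1,\dots,e_{k-1}$, to all queries answered
so far and to all outputs produced so far, in such a way that
$b_k\notin\mathcal Q$. This is possible because there are uncountably many unit
vectors with these orthogonality properties, and they give distinct points $b_k$.
\item We take $\ell_k$ so small that
$\ell_ka_k\n{f_k^*}\leq2^{-k}\kappa\n{A_iz}$ for every $i<k$ and every query $z$ of
stage $i$. The right sides are positive, since $b_i\notin\mathcal Q$.
\end{itemize}
During stage $k$ we answer a query $z$ by a vector $g$ of the dense set with
$\n{g-A_kz}\leq\kappa\n{A_kz}$.

\emph{The answers remain admissible.} Let $z$ be a query of stage $k$, and let
$k\leq j\leq\infty$ be such that $A_j$ is defined. The choice of the later vectors
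$e_i$ gives $\Pi_jz=\Pi_kz$. Put
\[
z^\perp=z-\Pi_kz,\qquad v=M(\Pi_kz-b_k),\qquad w=\Pi_jv+z^\perp .
\]
Then $z^\perp$ is orthogonal to $\cH_j$, and
\[
A_kz=\Pi_kv+z^\perp,\qquad A_jz=w-\Pi_j\sum_{k<i\leq j}\ell_ia_if_i^* .
\]
The vector $v$ is a combination of $f_1^*,\dots,f_k^*$, so it is orthogonal to
$\cF_k$. Lemma~\ref{basis}\,ii) gives $\n{A_kz}^2\geq(1-\sigma_0^2)\n w^2$. Since
$w-A_kz$ is orthogonal to $A_kz$, we obtain $\n{w-A_kz}\leq\sigma_0\n w$ and
$\n{A_kz}\leq\n w$. By the choice of the $\ell_i$, also
$\n{A_jz-w}\leq\kappa\n w$. Hence
\[
\n{g-A_jz}\leq(\sigma_0+2\kappa)\n w\leq\frac{\sigma-\kappa}{1-\kappa}\n{A_jz}
\leq\sigma\n{A_jz}.
\]

\emph{The end of a stage.} If stage $k$ went on forever, the whole run would thus
satisfy (C4) for $A_k$, and the outputs would converge weakly to $b_k$. We have
$(b_k,e_k)=a_k(f_k,e_k)\geq c_0a_k$. So after finitely many queries there is an
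output $x_{n_k}$ with $(x_{n_k},e_k)\geq c_0a_k/2$. We end stage $k$ there.

The resulting infinite run satisfies (C1)--(C4) for $A=A_\infty$. For $k\geq2$ the
output $x_{n_{k-1}}$ is orthogonal to $e_k$, so
$\n{x_{n_k}-x_{n_{k-1}}}\geq c_0a_k/2$. Since $\sum_ka_k^q=\infty$, the
$q$-variation is infinite.
\end{proof}

In particular, no convergent deterministic method can guarantee finite
$2$-variation in this setting, however small the error level $\sigma>0$ is.

\section{Convergence to the nearest solution}\label{nearest}

With exact values, hybrid methods converge to the particular solution $P_Sx_0$.
Under (C4), the possibility of reaching this point depends on the space.

\begin{theorem}\label{th:nearest}
Let $0<\sigma<1$.
\begin{itemize}
\item[i)] If $H$ is separable, then there is a deterministic method whose outputs
converge strongly to $P_Sx_0$ whenever (C1)--(C4) hold.
\item[ii)] If $H$ is not separable, then there is no such method for $C=H$, $L=1$
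and $x_0=0$, even if only weak convergence is required.
\end{itemize}
\end{theorem}

\begin{proof}
i) Fix parameters as in Section~\ref{algorithm} and a dense sequence $(a_i)$ in $C$.
Write $\bar x=P_Sx_0$, $R=\n{\bar x-x_0}$ and $\Delta_k=\Delta_{\gamma_k}$. For each
pair $i,k\geq1$ the method runs Algorithm~\ref{inner} once, when the result is first
needed, and records
\[
\varphi_{ik}=\n{a_i-x_0}
+2\Lambda\Bigl(\n{\cP(a_i,\gamma_k,1/k)-a_i}-\frac\Lambda k\Bigr).
\]
By Lemmas~\ref{resolvent}, \ref{compare} and~\ref{innerlemma},
\[
\n{a_i-x_0}+2\Delta_k(a_i)-\frac{4\Lambda^2}k\leq\varphi_{ik}
\leq\n{a_i-x_0}+2\Lambda^2\dist(a_i,S).
\]
The function $\Delta_k$ is $1$-Lipschitz and $(a_i)$ is dense, so
\[
\Delta_k(x_0)-\frac{4\Lambda^2}k\leq\inf_j\varphi_{jk}\leq R .
\]
Put $\psi_{ik}=\sup_{j,l}(\varphi_{il}-\varphi_{jk})$. Since
$\Delta_l(a_i)\to\dist(a_i,S)$ as $l\to\infty$, we obtain
\begin{align}
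\psi_{ik}&\geq\n{a_i-x_0}+2\dist(a_i,S)-R\geq0,\label{psilow}\\
\psi_{ik}&\leq\n{a_i-x_0}+2\Lambda^2\dist(a_i,S)-\Delta_k(x_0)+4\Lambda^2/k .
\label{psiup}
\end{align}

Let $p=P_Sa_i$. By \eqref{psilow}, $\n{p-x_0}+\n{a_i-p}\leq R+\psi_{ik}$. Hence
$\n{a_i-p}\leq\psi_{ik}$ and
$\n{p-\bar x}^2\leq\n{p-x_0}^2-R^2\leq2\psi_{ik}\n{p-x_0}$. It follows that
\begin{equation}\label{ball}
\n{a_i-\bar x}\leq\psi_{ik}+\sqrt{2\psi_{ik}\bigl(\n{a_i-x_0}+\psi_{ik}\bigr)}.
\end{equation}
Number the pairs $(i,k)$ by $m=1,2,\dots$ For the $m$th pair let $y_m=a_i$, and let
$R_m$ be the right side of \eqref{ball}. Letting $a_i\to\bar x$ and $k\to\infty$ in
\eqref{psiup}, we see that $\liminf_mR_m=0$. Define $R_{m,n}$ in the same way as
$R_m$, with $\max\{0,\max_{j,l\leq n}(\varphi_{il}-\varphi_{jk})\}$ in place of
$\psi_{ik}$. This number requires finitely many queries, and it increases to $R_m$
as $n\to\infty$.

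In round $n$ the method forms the closed balls with centres $y_m$ and radii
$R_{m,n}+1/m$ for $m\leq n$. It takes the longest initial segment of this list that
has a common point, and outputs such a point $x_n$. Fix $m$. For all large $n$ the
first $m$ balls contain $\bar x$, by \eqref{ball}. Then $x_n$ lies in the $m$th
ball, and $\n{x_n-\bar x}\leq2R_m+1/m$. Since $\liminf_mR_m=0$, we conclude that
$x_n\to\bar x$.

ii) Take a unit vector $a$ and answer each query $z$ by $g=(1-\sigma^2)(z-a)$. These
answers satisfy (C4) for $Az=z-a$, whose only zero is $a$. The run has countably
many queries, so there is a unit vector $e$ orthogonal to all of them and to $a$.
Put
\[
f=\sigma a+\sqrt{1-\sigma^2}\,e,\qquad A'z=z-a-(z-a,f)f .
\]
The mapping $A'$ is monotone and $1$-Lipschitz. At every query,
$\n{A'z-(z-a)}=\sigma|(z-a,a)|\leq\sigma\n{z-a}$. By \eqref{apoll}, the same answers
satisfy (C4) for $A'$. The zeros of $A'$ form the line $a+\R f$, and its point
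nearest to $0$ is $a-\sigma f\neq a$. One sequence of outputs cannot converge weakly
to both points.
\end{proof}

\begin{remark}
The argument in ii) works already in $\R^2$ for any method whose queries stay in the
span of the answers received. Algorithm~\ref{outer} with $C=H$ and $x_0=0$ is of
this kind, so its limit may differ from $P_Sx_0$. By Theorem~\ref{th:main}, the
limit still lies within a constant multiple of $\dist(x_0,S)+\rho_0$ of the starting
point. We have no bound on the variation of the method in
Theorem~\ref{th:nearest}\,i).
\end{remark}

\end{document}
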